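\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Recovering a sample of true regression errors from estimated residuals: sharp dimension thresholds in total variation}

\medskip
Claude. Autonomous unpublished manuscript

\bigskip
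{\bf Abstract}
\end{center}

Estimated residuals are routinely used in place of the unobserved regression errors. We determine when this can be justified for all statistical purposes at once, that is, when $n$ observations of a nonparametric regression can be turned into a vector close in total variation to $n$ centered true errors. If the regression function has smoothness $\alpha$ in dimension $d$ and the error density has smoothness $\beta>1$, this is possible if and only if
$$d<\alpha\min\{2\beta-2,\ (8\beta-6)/5,\ 4\}.$$
Beyond this threshold we find the exponent of the number of errors that are lost, or of the number that remain recoverable. In one range of parameters the latter result requires a known covariate density. When both functions have two derivatives, the sample is worth all its $n$ errors for $d\le3$, and $n^{8/(d+4)+o(1)}$ of them for $d\ge4$.

\section{Introduction}

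Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. observations from the model
\begin{equation}\label{model}
Y_i=m(X_i)+\eps_i,
\end{equation}
where $X_i$ has density $g$ on $[0,1]^d$ and $\eps_i$ is independent of $X_i$, with mean zero and density $f$. Density estimation, confidence bands, prediction and tests of fit or symmetry all call for the $\eps_i$. In practice they are run on residuals, and each such substitution needs its own theorem.

Many such theorems exist. The residual distribution function is studied by Akritas and Van Keilegom (2001) and, for multivariate covariates, by M\"uller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). Khmaladze and Koul (2009) treat tests of fit. For $d=1$, Efromovich (2005) proves Pinsker's conjecture that a residual-based density estimator can match the integrated risk of an oracle who sees the errors. Our starting point is Samb (2010), who asks how the dimension affects this comparison. For twice differentiable $m$ and $f$, the kernel estimator of that paper has the oracle rate $n^{-2/5}$ when $d\le2$, and a normal limit at the optimized bandwidths when $d=1$.

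These results concern particular statistics. Here we compare the regression sample with the oracle's sample itself, through the deficiency of Le Cam (1964). In the Gaussian linear model with $p$ regressors, $n-p$ exactly independent errors can be produced (Theil, 1965; Brown, Durbin and Evans, 1975). We know of no counterpart when $m$ and $f$ are both nonparametric. The equivalence theory for regression concerns $m$, with an error law that is known (Brown and Low, 1996; Grama and Nussbaum, 2002; Rei\ss, 2008), Gaussian with unknown variance (Carter, 2007), or a nuisance (Cai and Zhou, 2009).

We find three regimes. In low dimension all $n$ errors can be recovered, even in some cases where $m$ can only be estimated at a rate barely faster than $n^{-1/6}$. In an intermediate window, a vanishing but polynomially small fraction of them must be given up. In high dimension a positive fraction is lost and, beyond the boundary of that regime, only a smaller power of $n$ survives. The lower bounds hold for every procedure, whether or not it uses residuals.

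Section 2 defines the deficiency and describes our construction. The assumptions are listed in Section 3 and the theorems in Section 4, and Section 5 concludes. Section 6 derives the theorems from lemmas that are established in the appendix.

\section{Some pseudo-errors built from the estimated residuals}

The average of the errors is confounded with the level of $m$, even if $m$ is known to be constant. The natural target is therefore the law $Q_f^k$ of
$$(\eps_1-\overline\eps_k,\dots,\eps_k-\overline\eps_k),\qquad \overline\eps_k=\frac1k\sum_{i\le k}\eps_i ,$$
where the $\eps_i$ are i.i.d. with density $f$. Let $P^n_{g,m,f}$ be the law of the data, and let $\mathcal P_L$ be the class of triples $(g,m,f)$ defined in Section 3. Set
$$
\Def_L(n,k)=\inf_{\mathcal T}\ \sup_{(g,m,f)\in\mathcal P_L}\TV\bigl(\mathcal TP^n_{g,m,f},\,Q^k_f\bigr).
$$
The infimum is over randomized maps $\mathcal T$ from the data to $\R^k$, and $\TV\in[0,1]$ is the total variation distance. We call the output of $\mathcal T$ the \emph{pseudo-errors}. We write $\Def^\circ_L\le\Def_L$ for the same quantity when $\mathcal T$ may depend on $g$. Non-integer values of $k$ are rounded up. Both quantities are nondecreasing in $k$, since one can drop coordinates and center again.

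\begin{prop}\label{prop}
Consider a decision problem about $f$ with a loss in $[0,1]$, and a rule based on $\mu+\eps_1,\dots,\mu+\eps_k$ with risk $r(\mu,f)$. There is a rule based on the regression sample whose risk, at every $(g,m,f)\in\mathcal P_L$, is at most
$$\sup_{|\mu|\le1}r(\mu,f)+\Def_L(n,k)+C(L)k^{-1/2}.$$
\end{prop}

Thus, if $\Def_L(n,n)\to0$, the unknown function $m$ costs no more than one unknown constant, in every bounded decision problem about $f$.

Our pseudo-errors are built in three steps. Throughout the paper,
$$\rho=\frac{2\alpha}{2\alpha+d},$$
so that $n^{-\rho/2}$ is the usual rate for estimating $m$. The construction uses at most four derivatives of $f$, so we describe it for $\beta\le4$. If some operation below is undefined, the output is set to zero.

\medskip\noindent{\bf Step 1: recursive residuals.}
Let $n_0=\lceil\sqrt n\rceil$, and let $N<n$ run through $n_0,2n_0,4n_0,\dots$ Cut the first $N$ observations into four quarters. The first quarter gives the regression estimator $\wh m_N$ of Lemma \ref{first}. Let $\wh a_N$ be the average of $(\wh m_N-\wh m_{n_0})(X_i)$ over the last quarter. The block of residuals attached to $N$ is
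$$
\wh\eps_i=Y_i-\wh m_N(X_i)+\wh a_N,\qquad N<i\le\min(2N,n).
$$
Given the first $N$ observations, these are i.i.d. copies of $\eps+c_N+U$, where
$$
\Delta=m-\wh m_N,\qquad U=\Delta(X)-\int\Delta g,\qquad c_N=\int\Delta g+\wh a_N .
$$
The term $\wh a_N$ gives all blocks nearly the same shift. Put $\delta=N^{-\rho/2}\ln^2n$, which bounds $|U|$ with high probability. Lemma \ref{first} also provides estimators $\wh v_r\in[-\delta^r,\delta^r]$ of the conditional moments $v_r=\E U^r$, $r=2,3$.

\medskip\noindent{\bf Step 2: thinning.}
This step is used only when $\beta>2$. The density $q$ of the residuals is a blurred version of $f(\cdot-c_N)$, and the blur is nearly undone by passing to $q-\mathcal Aq$, where
$$
\mathcal A=\sum_{2\le r<\beta}\frac{(-1)^r\,\wh v_r}{r!}\,\frac{\partial^r}{\partial y^r}.
$$
We therefore want to keep a residual $y$ with probability proportional to $1-\mathcal Aq(y)/q(y)$. A nearly unbiased estimate of this probability is enough, however noisy it is, as in a Bernoulli factory (Keane and O'Brien, 1994). Two other residuals close to $y$ provide one.

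Fix $\omega\in(0,\rho/2)$ and put
$$w=N^{-\omega},\qquad \eta=(\delta/w)^2\ln n,\qquad A=\ln^2n.$$
Cover $[-A,A]$ by consecutive bins of length $w$. On each bin let $K(y,z)=\sum_{j=0}^3P_j(y)P_j(z)$, where the $P_j$ are the orthonormal polynomials of the uniform law on that bin. Set aside the first $\lceil10\eta N\rceil$ residuals of the block as a reserve, and call a bin \emph{rich} if it contains at least $\ln^2n$ of them.

Each remaining residual $y$ is kept outright with probability $1-\eta$, and is \emph{examined} otherwise. If an examined $y$ lies in a rich bin, take the next two unused reserve residuals $Z,Z'$ of that bin and set
$$V=\mathcal AK(y,Z)\,\bigl(2-K(y,Z')\bigr).$$
If $y$ lies elsewhere, set $V=0$. Keep the examined residual with probability
\begin{equation}\label{keep}
\tfrac12-(1-\eta/2)V/\eta .
\end{equation}
This belongs to $[0,1]$ for large $n$, because $|V|\le C(\delta/w)^2=o(\eta)$. A block of size $N'$ returns its first $(N'-\lceil12\eta N\rceil)_+$ kept residuals.

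\medskip\noindent{\bf Step 3: refilling and centering.}
If $n$ pseudo-errors are wanted, estimate the density from the first half of the returned residuals. Draw the missing values from this estimate and shuffle them into the second half. This is the sample amplification method of Axelrod et al. (2020, 2024). In all cases, finish by subtracting the average.

\section{Assumptions}

For $s>0$, let $\|u\|_{s,B}$ be the H\"older norm on $B$. It is the sum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of top order. Fix $d\ge1$, $\alpha>0$ and $\beta>1$. For $L\ge1$, the class $\mathcal P_L$ is defined by four conditions.

\medskip\noindent$\bf(A_1)$ {\it The covariate density satisfies $1/L\le g\le L$ on $[0,1]^d$.}

\medskip\noindent$\bf(A_2)$ {\it The regression function satisfies $\|m\|_{\alpha,[0,1]^d}\le L$.}

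\medskip\noindent$\bf(A_3)$ {\it The error is centered and independent of the covariate, and $0<f(y)\le Le^{-|y|/L}$ on $\R$.}

\medskip\noindent$\bf(A_4)$ {\it For all $t\ge1$, $\|\ln f\|_{\beta,[-t,t]}\le Lt^L$.}

\medskip
No smoothness is required of $g$, and no trimming near the boundary is used. Assumptions $(A_3)$ and $(A_4)$ ask more of the tails than Samb (2010) does, because total variation is sensitive to relative errors in $f$. For $L$ large enough they hold for normal and logistic laws, for finite normal mixtures, and for centered densities obtained by multiplying these by $e^u$ with $\|u\|_{\beta,\R}<\infty$. Procedures may depend on $\alpha$ and $\beta$.

\section{Main results}

We call a sequence $k_n$ \emph{attainable} if $\Def_L(n,k_n)\to0$ for every $L$. We call it \emph{out of reach} if
$$\lim_{L\to\infty}\liminf_{n\to\infty}\Def^\circ_L(n,k_n)=1 .$$
In the second case the deficiency approaches its largest possible value, even with $g$ known. Define two critical dimensions,
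$$
d_0=\alpha\min\Bigl\{2\beta-2,\ \frac{8\beta-6}5,\ 4\Bigr\},\qquad d_1=\alpha\min\{2\beta-2,\ 4\}.
$$
They differ exactly when $2<\beta<13/4$.

\subsection{Recovery of the whole error sample}

\begin{thm}\label{T1}
Under $(A_1)$--$(A_4)$, the sequence $k_n=n$ is attainable if $d<d_0$ and out of reach if $d\ge d_0$.
\end{thm}

For $d<d_0$, a single vector of pseudo-errors serves all purposes. For instance, every location-invariant test computed from it has, up to $o(1)$ and uniformly over $\mathcal P_L$, the level and the power that it has on the true errors. For $d\ge d_0$, the proof exhibits a question about $f$ that the oracle answers correctly with probability close to one. For any rule based on the regression sample, the worst-case probability of a correct answer is close to zero.

The three terms of $d_0$ have different origins, which can be described informally.
\begin{itemize}
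\item If $d\ge\alpha(2\beta-2)$, the oracle detects oscillations of $f$ whose wavelength is as small as the uncertainty $n^{-\rho/2}$ about $m$.
\item If $d\ge4\alpha$, fine oscillations of $m$ can pass for noise variance. This mechanism is known from variance estimation (Robins et al., 2008; Shen et al., 2020).
\item The middle term is a collective effect. The oracle can learn about $T=n^{1/(2\beta+1)}$ coefficients of $f$. Ignorance of $m$ removes a fraction of order $T^2n^{-\rho}$ of the Fisher information on each of them. This fraction tends to zero, but over $T$ coefficients it becomes visible once it exceeds $T^{-1/2}$.
\end{itemize}

\subsection{Optimal number of recoverable errors}

\begin{thm}\label{T2}
Assume $(A_1)$--$(A_4)$.
\begin{enumerate}
\item Let $d_0\le d<d_1$ and put
$$\gamma=1-\frac{\rho\beta-1}{\beta-2}\in(1/2,1).$$
Then $n-n^{\gamma}$ is out of reach, and $n-n^{\gamma'}$ is attainable for every $\gamma'\in(\gamma,1)$.
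\item If $d\ge d_1$, then $(1-c)n$ is out of reach for some $c>0$.
\end{enumerate}
\end{thm}

Together with Theorem \ref{T1}, this shows that some sequence $k_n\sim n$ is attainable if and only if $d<d_1$. The next theorem measures the curse of dimensionality past that point.

\begin{thm}\label{T3}
Assume $(A_1)$--$(A_4)$, let $d\ge d_1$, and put
$$\kappa=\min\Bigl\{\frac{2\alpha\beta}{2\alpha+d},\ \frac{8\alpha}{4\alpha+d}\Bigr\}\le1 .$$
\begin{enumerate}
\item For $\kappa'>\kappa$, the sequence $n^{\kappa'}$ is out of reach.
\item For $0<\kappa'<\kappa$, we have $\Def^\circ_L(n,n^{\kappa'})\to0$ for every $L$. If $d\le4\alpha$ or $\beta\le2+4\alpha/d$, then $n^{\kappa'}$ is attainable, without knowledge of $g$.
\end{enumerate}
\end{thm}

Take $\alpha=\beta=2$, the smoothness considered by Samb (2010). All $n$ errors are recoverable for $d\le3$. For $d\ge4$ the number of recoverable errors is $n^{8/(d+4)+o(1)}$, and already at $d=4$ a positive fraction is lost. If instead $\alpha=\beta=3$, all errors are recoverable for $d\le10$, while $n^{16/17+o(1)}$ of them are lost at $d=11$.

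\subsection{Asymptotic normality}

Limit theorems for the centered errors pass to the pseudo-errors with no further analysis of the first step. Here is the case of the kernel estimator.

\begin{cor}\label{cor}
Assume $(A_1)$--$(A_4)$ with $d<d_0$, and let $\eps_1^*,\dots,\eps_n^*$ be the pseudo-errors of Theorem \ref{T1}. Let $f$ be twice continuously differentiable. Let $K_1$ be compactly supported and continuously differentiable, with $\int K_1=1$ and $\int vK_1(v)dv=0$. For $b_1\asymp n^{-1/5}$, set $\wh f_n(\epsilon)=(nb_1)^{-1}\sum_iK_1((\eps^*_i-\epsilon)/b_1)$. Then
$$
\sqrt{nb_1}\Bigl(\wh f_n(\epsilon)-f(\epsilon)-\frac{b_1^2}2f''(\epsilon)\int v^2K_1(v)dv\Bigr)\stackrel d\to\mathcal N\Bigl(0,\ f(\epsilon)\int K_1^2\Bigr).
$$
\end{cor}

For $\alpha=\beta=2$ this covers $d\le3$, and the variance carries no trimming factor. We do not claim that $d<d_0$ is necessary for this one statistic.

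\section{Conclusion}

A nonparametric regression sample can stand in for its centered errors exactly when $d<d_0$, and for all but a vanishing fraction of them exactly when $d<d_1$. In both cases all but $o(n)$ of the pseudo-errors are recursive residuals, up to a common shift.

One case of Theorem \ref{T3} remains open. When $d>4\alpha$ and $\beta>2+4\alpha/d$, we reach the exponent $\kappa$ only for known $g$. With unknown $g$, this case involves variance estimation under a rough design, on which see Aronow and Lopatto (2026) and Dobriban et al. (2026). We have also not treated $\beta\le1$, or adaptation to unknown $\alpha$ and $\beta$.

\section{Proofs section}

In the upper bounds, constants $c,C>0$ may depend on $\alpha,\beta,d,L$ and on fixed tuning exponents. We write $a\lesssim b$, or $a=\Ot(b)$, for $|a|\le C(\ln n)^Cb$. ``With high probability'' means with probability at least $1-Cn^{-c}$. We use the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and the inequality $\TV(p^{\otimes k},q^{\otimes k})\le\sqrt k\,H(p,q)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The sample size $n$ is always taken large enough.

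Let $p$ be any mixture of the densities $f(\cdot-t)$, $|t|\le2$. By $(A_3)$, its mass outside $[-A,A]$ is smaller than any power of $1/n$. By $(A_4)$, if $|y|\le A+1$ and $|y'-y|\le r\le n^{-c}$, then
\begin{equation}\label{local}
p(y')=p(y)\bigl(1+\Ot(r)\bigr),\qquad \|p\|_{\beta,[y-r,y+r]}\lesssim p(y).
\end{equation}
Indeed, for a single shift the function $\ln p-\ln p(y)$ is $\Ot(r)$ on $[y-r,y+r]$ and has H\"older norm $\Ot(1)$ there. It remains to exponentiate and to average over the shifts.

\subsection*{Intermediate Lemmas for Theorems \ref{T1}--\ref{T3}}

\begin{lem}\label{first}
Let $\sqrt n\le N\le n$ and fix $\nu\in(0,\rho)$. There is an estimator $\wh m_N$, based on the first quarter of $N$ observations, such that $\|\wh m_N-m\|_\infty\le\delta/2$ with high probability. There are also estimators $\wh v_r\in[-\delta^r,\delta^r]$, based on the $N$ observations, for which the following hold with high probability.
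\begin{enumerate}
\item[(i)] For unknown $g$: $|\wh v_2-v_2|\lesssim N^{-2\alpha(1-\nu)/d}+N^{-1/2-\nu/4}$ and $|\wh v_3-v_3|\le\delta^3$.
\item[(ii)] For known $g$ and $d>4\alpha$: $|\wh v_2-v_2|+|\wh v_3-v_3|\lesssim N^{\nu-4\alpha/(4\alpha+d)}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{thin}
Condition on the first $N$ observations, and suppose that $|c_N|\le1$ and $|U|\le\delta$. Put $p=f(\cdot-c_N)$ and $e_N=\sum_{2\le r<\beta}|\wh v_r-v_r|$, where $\beta\le4$.
\begin{enumerate}
\item[(i)] The first $k$ residuals of the block are within $\Ot(\sqrt k\,\delta^{\min(\beta,2)})$ of $p^{\otimes k}$ in total variation.
\item[(ii)] If $\beta>2$, the first $k$ residuals returned by Step 2 are within
$$\Ot\Bigl(\sqrt k\,\bigl(\delta^2w^{\beta-2}+e_N+\delta N^{-1/2}\bigr)\Bigr)$$
of $p^{\otimes k}$ in total variation.
\end{enumerate}
\end{lem}

\begin{lem}\label{ampl}
Let $0\le n-k\le n^{\gamma'}$ with $\gamma'<1-1/(4\beta+2)$. There is a randomized map that sends $p^{\otimes k}$ to within $o(1)$ of $p^{\otimes n}$ in total variation, uniformly over $p=f(\cdot-t)$ with $|t|\le1$ and $f$ satisfying $(A_3)$--$(A_4)$.
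\end{lem}

The remaining lemmas concern lower bounds. In them $g$ is uniform, and $c,C$ depend only on $\alpha,\beta,d$ and on fixed exponents.

\begin{lem}\label{uncenter}
Let $f=\varphi e^u$ be a centered density, with $u$ continuously differentiable and $u'$ bounded. Let $\zeta\sim\mathcal N(0,1/k)$ be independent of the errors. Then $(\eps_i-\overline\eps_k+\zeta)_{i\le k}$ is within $\|u'\|_\infty/2$ of $f^{\otimes k}$ in total variation.
\end{lem}

\begin{lem}\label{count}
Let $\theta\in\{-1,1\}^D$ and $\lambda\in[1/2,1]$. Let $Z$ be a finite sum of independent random vectors of $\R^D$ such that, in Euclidean and operator norms,
$$|\E Z-\lambda\theta|\le1,\qquad\|\Cov Z-\lambda I\|\le\frac1{4\sqrt D}.$$
Suppose that, in each coordinate, the third absolute central moments of the summands add up to at most $1/D$. Then
$$\E\Bigl(\#\{j:\sign Z_j\ne\theta_j\}-D\,\Phi(-\sqrt\lambda)\Bigr)^2\le CD.$$
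\end{lem}

\begin{lem}\label{main}
There are constants $c_0,c_1\in(0,1/2)$ and $C$ with the following property. Fix $\Lambda\ge1$ and put $M=\lceil(\Lambda n^{1-\rho})^{1/d}\rceil^d$ and $\tau=(M/n)^{1/2}$. Let the integer sequences $D,T$ and the sequence $\ell=c_1T^2\tau^2$ satisfy
$$
T\to\infty,\qquad D\le T\le c_0/\tau,\qquad DT^{2\beta}\le n,\qquad D^2=o(M),\qquad D\ell^2\ge1 .
$$
Then, for all $L$ larger than some $L(\Lambda)$,
$$\Def^\circ_L\bigl(n,(1-\ell/2)n\bigr)\ge1-\frac C{D\ell^2}-o(1).$$
\end{lem}

\begin{lem}\label{var}
If $d\ge4\alpha$, then $\frac12n^{8\alpha/(4\alpha+d)}$ is out of reach.
\end{lem}

\begin{lem}\label{phase}
If $\kappa'>\rho\beta$, then $n^{\kappa'}$ is out of reach.
\end{lem}

\noindent The proofs of the eight lemmas are in Appendix A.

\subsection*{Proof of Proposition \ref{prop}}

Take a map within $k^{-1/2}$ of the infimum defining $\Def_L(n,k)$. Add to all its outputs the same independent variable $\mu$, uniform on $[-1,1]$, and apply the given rule. Conditioning on the errors shows that $(\eps_i-\overline\eps_k+\mu)_i$ and $(\eps_i+\mu)_i$ are within $\E|\overline\eps_k|/2\le Ck^{-1/2}$ in total variation. The bound follows. \eop

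\subsection*{Proof of Theorem \ref{T1} and Theorem \ref{T2}}

In terms of $\rho$, the three conditions on the dimension read
$$
d<\alpha(2\beta-2)\iff\rho\beta>1,\qquad d<4\alpha\iff\rho>\frac13,\qquad d<\alpha\frac{8\beta-6}5\iff\rho>\frac5{4\beta+2}.
$$
For $\beta>2$ and $\rho\le1/2$, put $\omega_0=(1-2\rho)/(2\beta-4)$, and define $\gamma$ by the formula of Theorem \ref{T2}. Direct calculation gives
\begin{equation}\label{algebra}
\gamma=1-\rho+2\omega_0,\qquad \omega_0<\frac\rho2\iff\rho\beta>1,\qquad\gamma<1-\frac1{4\beta+2}\iff\rho>\frac5{4\beta+2}.
\end{equation}

\medskip\noindent{\it Upper bounds.} Let $d<d_1$. We may assume $\beta\le4$, since replacing a larger $\beta$ by $4$ preserves $(A_4)$, $d_0$ and $d_1$.

We first compare the shifts of the blocks. We have
$$c_N-c_{n_0}=\wh a_N-\int(\wh m_N-\wh m_{n_0})g .$$
The quarter that defines $\wh a_N$ is independent of $(\wh m_N,\wh m_{n_0})$, and $\|\wh m_N-\wh m_{n_0}\|_\infty\lesssim n^{-\rho/4}$ with high probability. By Chebyshev's inequality, $|c_N-c_{n_0}|\le N^{-1/2}n^{-c}$ with high probability, and then $|c_N|\le1$. By (\ref{local}), replacing $f(\cdot-c_N)$ by $f(\cdot-c_{n_0})$ for at most $N$ draws costs $\Ot(n^{-c})$ in total variation.

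If $\rho>1/2$, skip Step 2. Since $\rho\min(\beta,2)>1$, the bound of Lemma \ref{thin}(i) is $O(n^{-c})$ for a whole block. Only the first $n_0$ observations are lost.

If $\rho\le1/2$, then $\beta>2$. Apply Step 2 with $\omega\in(\omega_0,\rho/2)$, so that
$$\sqrt N\,\delta^2w^{\beta-2}\lesssim N^{-(\beta-2)(\omega-\omega_0)}.$$
Since $2\alpha/d>1/2$ and $3\rho/2>1/2$, Lemma \ref{first}(i) with a small $\nu$ gives $\sqrt N\,e_N=O(n^{-c})$ with high probability. The bound of Lemma \ref{thin}(ii) is therefore $O(n^{-c})$. The number of observations lost is at most $n_0+\sum_N\lceil12\eta N\rceil\lesssim n^{1-\rho+2\omega}$. By (\ref{algebra}), this is at most $n^{\gamma'}$ for any given $\gamma'>\gamma$, if $\omega$ is close enough to $\omega_0$.

In both cases each block returns a deterministic number of values. With high probability, their conditional law given the whole past is within $O(n^{-c})$ of a product of copies of $f(\cdot-c_{n_0})$. Couple the $O(\ln n)$ blocks one after another. The concatenated output is then within $o(1)$ of a sample that is i.i.d. from $f(\cdot-c_{n_0})$ given $c_{n_0}$. Centering removes $c_{n_0}$, which proves the attainability claim of Theorem \ref{T2}.

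If $d<d_0$, then by (\ref{algebra}) the loss is in both cases at most $n^{\gamma'}$ for some $\gamma'<1-1/(4\beta+2)$. Applying Lemma \ref{ampl} before centering shows that $n$ is attainable.

\medskip\noindent{\it Lower bounds.} In Lemma \ref{main} we have $\tau^2\ge\Lambda n^{-\rho}$ and $\tau^2\sim\Lambda n^{-\rho}$.

Let $d_0\le d<d_1$. Then $\beta>2$ and $1/\beta<\rho\le5/(4\beta+2)<1/2$, so that $1/(2\beta+1)\le\omega_0<\rho/2$. Take
$$T=\lfloor n^{\omega_0}\rfloor,\qquad D=\lfloor n^{1-2\beta\omega_0}\rfloor .$$
The exponent of $D$ equals $2\rho-4\omega_0>0$, and it is at most $1/(2\beta+1)$. Hence $D\le T$, $T\tau\to0$, $DT^{2\beta}\le n$ and $D^2\le n^{2/5}=o(M)$. Moreover
$$D\ell^2\to c_1^2\Lambda^2,\qquad n\ell\sim c_1\Lambda n^\gamma .$$
For large $\Lambda$ and $L\ge L(\Lambda)$, Lemma \ref{main} gives $\liminf_n\Def^\circ_L(n,n-n^\gamma)\ge1-C/\Lambda^2$. So $n-n^\gamma$ is out of reach.

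Let $d\ge d_1$. If $d\ge4\alpha$, then $n/2$ is out of reach by Lemma \ref{var}. Otherwise $\rho\beta\le1$, and we take $T=\lfloor c_0/\tau\rfloor$ and $D=\lfloor\Lambda\rfloor$. Then $DT^{2\beta}\le\Lambda^{1-\beta}n^{\rho\beta}\le n$ and $\ell\to c_1c_0^2$. Letting $\Lambda\to\infty$ in Lemma \ref{main} shows that $(1-c_1c_0^2/4)n$ is out of reach.

This completes the proof of Theorem \ref{T2}. By monotonicity in $k$, the sequence $n$ is out of reach for every $d\ge d_0$, which completes the proof of Theorem \ref{T1}. \eop

\subsection*{Proof of Theorem \ref{T3}}

The first claim follows from Lemma \ref{phase} if $\kappa=\rho\beta$. Otherwise $\kappa=8\alpha/(4\alpha+d)\le1$, so that $d\ge4\alpha$, and it follows from Lemma \ref{var}.

For the second claim we may assume $\beta\le4$, because $4\rho\ge8\alpha/(4\alpha+d)$. Use a single block of size $N=\lfloor n/2\rfloor$, with $\wh a_N=0$, and center its first $k=\lceil n^{\kappa'}\rceil$ outputs. If $\beta\le2$, Lemma \ref{thin}(i) gives the bound $\Ot(n^{(\kappa'-\rho\beta)/2})=o(1)$.

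If $\beta>2$, apply Step 2 with $\omega$ close to $\rho/2$. It returns at least $N/2\ge k$ values, and $\sqrt k(\delta^2w^{\beta-2}+\delta N^{-1/2})=O(n^{-c})$. It remains to check that $\sqrt k\,e_N=O(n^{-c})$. By Lemma \ref{first}(i) with small $\nu$, this holds when
$$\kappa\le\min\{1,\ 4\alpha/d,\ 3\rho\}.$$
That inequality is clear if $d\le4\alpha$. If $d>4\alpha$ and $\beta\le2+4\alpha/d$, it holds because $\rho\beta\le4\alpha/d$ and $\beta<3$. In the remaining case $g$ is known, and we use Lemma \ref{first}(ii). \eop

\subsection*{Proof of Corollary \ref{cor}}

Let $\widetilde f_n$ be the kernel estimator computed from the true errors. It has the stated limit by Lyapunov's theorem and a Taylor expansion of its mean. By Theorem \ref{T1}, the law of $\wh f_n(\epsilon)$ is within $o(1)$ of that of $\widetilde f_n(\epsilon+\overline\eps_n)$. Uniformly near $\epsilon$, we have $\E|\widetilde f_n'|=O(1+(nb_1^3)^{-1/2})=O(1)$. Integrating $|\widetilde f_n'|$ over $[\epsilon-B/\sqrt n,\epsilon+B/\sqrt n]$ with $B$ large gives $\widetilde f_n(\epsilon+\overline\eps_n)-\widetilde f_n(\epsilon)=O_{\mathbb P}(n^{-1/2})$, which is negligible. \eop

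\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{first}}

Partition $[0,1]^d$ into dyadic cubes of side $h$, with $Nh^d\ge cN^\nu$. Using one quarter of the observations, fit in each cube a polynomial of degree $\lceil\alpha\rceil-1$ by least squares. By $(A_1)$ and Bernstein's inequality, with high probability all cube counts are of order $Nh^d$, and so are the eigenvalues of all Gram matrices of the rescaled monomials.

On this event, which depends only on the design, the fit reproduces polynomials and has weights bounded by $C/(Nh^d)$. Its error is therefore $B+W$, where $B$ depends only on the design and $|B|\le Ch^\alpha$. Given the design, $W$ is centered and independent across cubes, with variance at most $C/(Nh^d)$ at each point. Bernstein's inequality for its coefficients and $(A_3)$ give $\|W\|_\infty\le(Nh^d)^{-1/2}\ln n$ with high probability. The choice $h\asymp N^{-1/(2\alpha+d)}$ on the first quarter defines $\wh m_N$.

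From now on we condition on $\wh m_N$, with $\|\Delta\|_\infty\le\delta/2$. Since $|v_r|\le\delta^r$, truncating an estimator to $[-\delta^r,\delta^r]$ can only improve it.

\medskip\noindent(i) Take $\wh v_3=0$. For $v_2$ we use a product of two independent undersmoothed fits, in the manner of Newey and Robins (2018). Let $\check m_1,\check m_2$ be the fits on the second and third quarters with $Nh^d\asymp N^\nu$, and put $\Delta_l=m-\check m_l$. As $\nu<\rho$, we have $h^\alpha\le CN^{-\nu/2}$ and $\|\Delta_l\|_\infty\lesssim N^{-\nu/2}$. Average over the last quarter the variables
$$
(Y-\wh m_N(X))^2-(Y-\check m_1(X))(Y-\check m_2(X))
=(\Delta^2-\Delta_1\Delta_2)(X)+\eps\,(2\Delta-\Delta_1-\Delta_2)(X).
$$
This average has conditional mean $\int\Delta^2g-\int\Delta_1\Delta_2g$ and conditional variance $\Ot(N^{-1-\nu})$. Next,
$$\int\Delta_1\Delta_2g=O(h^{2\alpha})+\int(B_1W_2+B_2W_1+W_1W_2)g .$$
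Given the designs, the last integral is a sum of $h^{-d}$ independent centered terms, each with variance at most $Ch^{2d}N^{-2\nu}$. Its variance is thus $O(N^{-1-\nu})$. To obtain $\wh v_2$, subtract the square of the mean residual over the last quarter. This square estimates $(\int\Delta g)^2$ with mean absolute error $O(\delta N^{-1/2})$. Markov's inequality now gives (i).

\medskip\noindent(ii) We use a multiresolution truncation, as Kerkyacharian and Picard (1996) and Robins et al. (2008) do for cubic functionals. It suffices to estimate $\int\Delta^rg$ for $r\le3$.

Let $\Pi_j$ be the orthogonal projection in $L^2(g)$ onto the piecewise polynomials of the above degree on the cubes of side $2^{-j}$. Its kernel is bounded by $C2^{jd}$ and vanishes between different cubes. Let $j_0$ be the level of $\wh m_N$, and put $\Xi_{j_0}=\Pi_{j_0}$ and $\Xi_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Then $\|\Xi_j\Delta\|_\infty\lesssim2^{-j\alpha}$ for all $j\ge j_0$. Choose $J$ with $2^{Jd}\asymp N^{4d/(4\alpha+d)}$. We get
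$$
\int\Delta^rg=\sum_{j_1+\dots+j_r\le J}\int\prod_{l\le r}(\Xi_{j_l}\Delta)\,g+\Ot\bigl(N^{-4\alpha/(4\alpha+d)}\bigr),
$$
and the sum has $\Ot(1)$ terms.

Estimate the $l$-th factor without bias by the average of $\Xi_{j_l}(\cdot,X_i)(Y_i-\wh m_N(X_i))$ over quarter $l+1$. The estimation errors $W_l$ are independent, and for any fixed function $u$,
$$\E W_l(x)^2\le C2^{j_ld}/N,\qquad\E\Bigl(\int W_lug\Bigr)^2\le\frac CN\int u^2g .$$
Expand the estimated product and consider a term with $t\ge1$ factors $W_l$. Apply the second bound to the factor of highest level and the first bound to the others, whose levels add up to at most $J(t-1)/t$. The second moment of the term is $\Ot(N^{-t}2^{Jd(t-1)/t})$. Since $d>4\alpha$, this is $\Ot(N^{-8\alpha/(4\alpha+d)})$ for $t=1,2,3$. Markov's inequality gives (ii). \eop

\subsection*{Proof of Lemma \ref{thin}}

The residuals have density $q(y)=\E p(y-U)$. For $|y|\le A+1$, Taylor's formula, $\E U=0$ and (\ref{local}) give $q=p\,(1+\Ot(\delta^{\min(\beta,2)}))$. The tails are negligible, so $H(p,q)\lesssim\delta^{\min(\beta,2)}$. This proves (i).

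Let $2<\beta\le4$. On the same range of $y$, the same argument gives
$$
q=p+\sum_{2\le r<\beta}\frac{(-1)^rv_r}{r!}p^{(r)}+\Ot(\delta^\beta)p,\qquad q^{(r)}=p^{(r)}+\Ot(\delta^{\beta-r})p\quad(2\le r<\beta).
$$
Therefore
\begin{equation}\label{inverse}
q-\mathcal Aq=p\,\bigl(1+\Ot(\delta^\beta+e_N)\bigr).
\end{equation}

\medskip\noindent{\it The reserve suffices.}
Let $n_r=\lceil10\eta N\rceil$. For a bin $I$, let $C_I$ be its reserve count and $q(I)$ its mass. By Bernstein's inequality, outside an event of probability smaller than any power of $1/n$,
$$|C_I-n_rq(I)|\le\tfrac12n_rq(I)+\tfrac14\ln^2n\quad\text{for all }I.$$
Condition on bin labels of the reserve that satisfy these inequalities. Then $n_rq(I)\le\frac52\max(C_I,\ln^2n)$. In particular, the bins that are not rich have total mass $\Ot(1/(w\eta N))$.

In a rich bin, the number of examined residuals is binomial with mean at most $\eta Nq(I)\le C_I/4$. It exceeds $C_I/2$ with probability at most $e^{-c\ln^2n}$. Likewise, the total number examined exceeds $\frac32\eta N$ with probability at most $e^{-c\eta N}$. Outside these events no reserve runs out and enough residuals are kept.

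Given their labels, the reserve residuals in $I$ are independent with density $q/q(I)$ on $I$. Up to a negligible event we may therefore suppose that each rich bin has an infinite reserve and that the stream of residuals is infinite. The kept residuals are then i.i.d. Put $\Gamma(y)=\E[V\mid y]$. By (\ref{keep}), a residual $y$ is kept with probability
$$1-\eta+\eta\bigl(\tfrac12-(1-\eta/2)\Gamma(y)/\eta\bigr)=(1-\eta/2)(1-\Gamma(y)).$$
So the density of the kept residuals is proportional to $q(1-\Gamma)$.

\medskip\noindent{\it This density is close to $p$.}
Let $y$ belong to a rich bin $I$, and put $t=wq(y)/q(I)=1+\Ot(w)$. The kernel $K$ reproduces cubic polynomials and $|\partial_y^rK|\le Cw^{-r}$. Expanding $q$ at $y$ and using (\ref{local}), we get for $0\le r<\beta$
$$\E\,\partial^r_yK(y,Z)=t\,q^{(r)}(y)/q(y)+\Ot(w^{\beta-r}).$$
The variables $Z$ and $Z'$ are independent, $t(2-t)=1+\Ot(w^2)$ and $\mathcal Aq/q=\Ot(\delta^2)$. As $\delta\le w$ and $\beta\le4$, it follows that
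$$\Gamma=\mathcal Aq/q+\Ot(\delta^2w^{\beta-2}).$$
With (\ref{inverse}), this gives $q(1-\Gamma)=p\,(1+\Ot(\delta^2w^{\beta-2}+e_N))$ on the rich bins. On the other bins $\Gamma=0$ and $q=p\,(1+\Ot(\delta^2))$. Hence
$$
\bigl\|\sqrt{q(1-\Gamma)}-\sqrt p\bigr\|_2^2\lesssim(\delta^2w^{\beta-2}+e_N)^2+\frac{\delta^4}{w\eta N},
$$
and the last term is at most $\delta^2/N$. Normalizing $q(1-\Gamma)$ at most doubles this distance. This proves (ii). \eop

\subsection*{Proof of Lemma \ref{ampl}}

From the first half of the sample, form a kernel estimator with bandwidth $b=n^{-1/(2\beta+1)}$ and a bounded, compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. By (\ref{local}), on $[-A,A]$ its bias is $\Ot(b^\beta)p$ and its variance is $\Ot(p/(nb))$. Let $u$ be its positive part, set to zero outside $[-A,A]$. Then
$$\E\int(u-p)^2/p\lesssim n^{-2\beta/(2\beta+1)}.$$
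Since $(\int u-1)^2\le\int(u-p)^2/p$, the density $\wh p=u/\int u$ satisfies $x:=\chi^2(\wh p,p)\lesssim n^{-2\beta/(2\beta+1)}$ with probability tending to one.

We now use the shuffling calculation of Axelrod et al. (2024). Draw $l=n-k$ points from $\wh p$ and shuffle them into the second half, which then has size $n'\ge n/3$. Let $S,S'$ be independent uniform subsets of size $l$ of the $n'$ positions. Given $\wh p$, one plus the $\chi^2$ divergence of the shuffled half from $p^{\otimes n'}$ equals
$$
\E(1+x)^{|S\cap S'|}=\E\sum_{B\subset S}x^{|B|}\,\mathbb P(B\subset S')\le(1+xl/n')^l\le e^{3xl^2/n}.
$$
This tends to $1$, because $2\gamma'<1+2\beta/(2\beta+1)$. The first half is returned unchanged. \eop

\subsection*{Proof of Lemma \ref{uncenter}}

Given the centered errors, $t=\sqrt k\,\overline\eps_k$ has a density proportional to $\exp\sum_iu(\eps_i-\overline\eps_k+t/\sqrt k)$ with respect to $\mathcal N(0,1)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a law with density $e^{F}$ with respect to $\mathcal N(0,1)$ has Kullback divergence from it at most $\frac12\int(F')^2e^F\varphi$. The average conditional divergence is thus at most
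$$\frac1{2k}\,\E\Bigl(\sum_{i\le k}u'(\eps_i)\Bigr)^2\le\frac12\|u'\|_\infty^2 .$$
Here we used $\E u'(\eps)=\int f'+\int yf(y)dy=0$. Pinsker's inequality gives the result. \eop

\subsection*{Proof of Lemma \ref{count}}

Let $G$ be Gaussian with the mean and covariance of $Z$, so that $\Cov G\succeq I/4$. We use the Berry--Esseen theorem in fixed dimension (Bentkus, 2005). For a sum of independent vectors with identity covariance, it bounds the error of the normal approximation on convex sets by a constant times the sum of the third absolute central moments. Applied in dimensions one and two, it shows that replacing $Z$ by $G$ changes the probability of one given sign error, or of two, by $O(1/D)$.

For $G$, the probability of a sign error at $j$ is $\Phi(-\sqrt\lambda)+O(|\E Z_j-\lambda\theta_j|+D^{-1/2})$. So the mean of the count is $D\Phi(-\sqrt\lambda)+O(\sqrt D)$. The maximal correlation of two jointly Gaussian variables is their absolute correlation. The variance of the count is therefore at most
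$$CD+C\sum_{i\ne j}|\Cov(Z_i,Z_j)|\le CD+CD^{3/2}\|\Cov Z-\lambda I\|\le CD .$$
This proves the lemma. \eop

\subsection*{Proof of Lemma \ref{main}}

The decision problem is to guess $D$ signs hidden in $f$. Counting wrong guesses is the device used by Axelrod et al. (2024) for product models. The regression experiment is not a product over these signs, and Step 5 below deals with this by a suitable choice of prior.

\medskip\noindent{\it Step 1: the parameters.}
Let $h=M^{-1/d}$ and partition $[0,1]^d$ into $M$ cubes with lower corners $x_l$. Fix a smooth $\phi:\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on a set of measure at least $1/2$. Put
$$m(x)=\tau\sum_{l\le M}\xi_l\,\phi\bigl((x-x_l)/h\bigr),$$
with independent uniform signs $\xi_l$. The H\"older norm of $m$ is at most $C\tau h^{-\alpha}\le C\Lambda^{1/2+\alpha/d}$.

Fix a nonzero smooth $\chi$ supported in $(0,1)$, with $\int\chi=\int y\chi(y)dy=0$. Take disjoint sets $B_1,\dots,B_D\subset\{0,\dots,T-1\}$ of size $\lfloor T/D\rfloor$, and put
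$$\psi_j(y)=\frac{a_j}{\varphi(y)}\sum_{i\in B_j}\chi(Ty-i),$$
where $a_j\asymp\sqrt D$ is chosen so that $\int\psi_j^2\varphi=1$. These functions have disjoint supports in $[0,1]$ and are orthogonal to $1$ and $y$ in $L^2(\varphi)$. Write $\psi=(\psi_j)_{j\le D}$ and $\psi_v=v\cdot\psi$. For every $v$ and $r$, we have $\|\psi_v^{(r)}\|_\infty\le C_r\sqrt D\,T^r\max_j|v_j|$. For unit vectors $v$, in Lebesgue norms,
\begin{equation}\label{psi}
\|\psi_v\|_2\asymp1,\qquad\|\psi_v'\|_2\ge cT,\qquad\|\psi_v''\|_2\le CT^2 .
\end{equation}
The middle bound is Wirtinger's inequality, since $\psi_v$ vanishes at the points $i/T$.

For $\theta\in\{-1,1\}^D$, let $u_\theta=n^{-1/2}\psi_\theta$ and $f_\theta=\varphi(1+u_\theta)$. As $DT^{2\beta}\le n$, we have $\|u_\theta\|_{\beta,\R}\le C$ and $\|u_\theta\|_\infty+\|u_\theta'\|_\infty\le CT^{1-\beta}\to0$. Thus $f_\theta$ is a centered density, and all these parameters belong to $\mathcal P_L$ for $L\ge L(\Lambda)$.

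\medskip\noindent{\it Step 2: the oracle.}
Let $k=\lceil(1-\ell/2)n\rceil$. By Lemma \ref{uncenter}, at a cost $o(1)$ we may give the oracle the uncentered errors. Let $Z=n^{-1/2}\sum_{i\le k}\psi(\eps_i)$. Its mean is $(k/n)\theta$, and its covariance is $(k/n)I+O(\sqrt{D/n})$ in operator norm. In each coordinate the third moments add up to $O(\sqrt{D/n})$. Since $D^3\le DT^2=o(n)$, Lemma \ref{count} applies with $\lambda=k/n$. Put
$$t_*=D\,\Phi\bigl(-\sqrt{1-3\ell/4}\bigr).$$
Then $t_*\ge D\Phi(-\sqrt{k/n})+cD\ell$. For every $\theta$, the oracle therefore makes at most $t_*$ sign errors with probability at least $1-C/(D\ell^2)-o(1)$.

\medskip\noindent{\it Step 3: independent cubes.}
Let $\bar n=n/M=\tau^{-2}$ and $n'=\lceil\bar n+\bar n^{2/3}\rceil$. With probability $1-o(1)$, no cube contains more than $n'$ design points. Up to $o(1)$, the regression sample, averaged over the $\xi_l$, can thus be generated from $M$ independent copies of
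$$W=(U_i,Y_i)_{i\le n'},\qquad Y_i=\tau\xi\phi(U_i)+\eps_i,$$
where the $U_i$ are uniform on $[0,1]^d$ and $\xi$ is a uniform sign. We give these $M$ copies to the statistician.

Let $P_0$ and $\E_0$ refer to $f=\varphi$, and put
$$\Sigma=n^{-1/2}\sum_{i\le n'}\psi(\eps_i),\qquad S=\E_0[\Sigma\mid W],\qquad J=M\,\E_0SS^\top .$$

\medskip\noindent{\it Step 4: the loss of information.}
We claim that, for suitable $c_0$ and $c_1$,
\begin{equation}\label{info}
J\preceq(1-\ell)I .
\end{equation}
Fix a unit vector $v$ and write $\phi_i=\phi(U_i)$. Let $\pi_\pm$ be the posterior probabilities of $\xi=\pm1$ under $P_0$. Then
\begin{equation}\label{Jv}
v^\top Jv=\frac{n'}{\bar n}-M\,\E_0\Var(v\cdot\Sigma\mid W)=\frac{n'}{\bar n}-\frac1{\bar n}\E_0[\pi_+\pi_-G^2],
\end{equation}
where $G=\sum_iG_i$ and $G_i=\psi_v(Y_i+\tau\phi_i)-\psi_v(Y_i-\tau\phi_i)$.

Work conditionally on $\xi=1$, an event of probability $1/2$. The variables $G_i=\psi_v(\eps_i+2\tau\phi_i)-\psi_v(\eps_i)$ are then i.i.d. By (\ref{psi}), if $c_0$ is small,
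$$\|\psi_v(\cdot+2\tau)-\psi_v\|_2\ge2\tau\|\psi_v'\|_2-2\tau^2\|\psi_v''\|_2\ge cT\tau .$$
Since $\varphi$ is bounded below on $[-1,1]$ and $\phi_1=1$ with probability at least $1/2$, we get $\E G_1^2\ge cT^2\tau^2$. Moving the shift onto $\varphi$ gives $|\E G_1|\le C\tau$. As $T\to\infty$, it follows that $\Var G\ge cn'T^2\tau^2$.

Next, $\|G_1\|_\infty^2\le CDT^2\tau^2\le C\Var G$, because $D\le1/\tau\le n'$. This implies $\E G^4\le C(\E G^2)^2$. Also, $\pi_+/\pi_-=\exp(2\tau\sum_i\phi_iY_i)$ and $n'\tau^2\le2$, so that
$$\E(\pi_+\pi_-)^{-1}=\E(2+\pi_+/\pi_-+\pi_-/\pi_+)\le C.$$
H\"older's inequality now yields
$$
\E[\pi_+\pi_-G^2]\ge\frac{(\E G^2)^3}{\E G^4\ \E(\pi_+\pi_-)^{-1}}\ge cn'T^2\tau^2 .
$$
Hence (\ref{Jv}) is at most $n'/\bar n-2c_1T^2\tau^2$ for some $c_1\in(0,1/2)$. Finally $n'/\bar n-1\le2\tau^{2/3}=o(\ell)$, because $\ell\ge D^{-1/2}\ge\tau^{1/2}$. This proves (\ref{info}).

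\medskip\noindent{\it Step 5: a prior with a product posterior.}
For $|v|\le\sqrt M$, we have $\|n^{-1/2}\psi_v\|_\infty\le C\sqrt D\,\tau\le C$. By Jensen's inequality,
\begin{equation}\label{mgf}
0\le\mathcal K(v):=\ln\E_0e^{v\cdot S}\le\ln\E_0e^{v\cdot\Sigma}\le C|v|^2/M .
\end{equation}
The likelihood ratio of $W$ under $f_\theta$ is $\mathcal L_\theta=\E_0[\prod_i(1+u_\theta(\eps_i))\mid W]$. The terms in the expansion of the product are orthogonal, and $\E_0u_\theta^2=D/n$. Therefore, in $L^2(P_0)$,
$$\|\mathcal L_\theta-1-\theta\cdot S\|_2^2\le(1+D/n)^{n'}-1-n'D/n\le C(D/M)^2 .$$
Put $\mathcal L'_\theta=\exp(\theta\cdot S-\mathcal K(\theta))$. By (\ref{mgf}), the variable $(M/D)^{1/2}|\theta\cdot S|$ has a bounded exponential moment. It follows that
$$\|\mathcal L'_\theta-1-\theta\cdot S\|_2\le CD/M,\qquad P_0(\mathcal L'_\theta<1/2)\le C(D/M)^2 .$$
Now $(\sqrt a-\sqrt b)^2$ is at most $2(a-b)^2$ when $b\ge1/2$, and at most $|a-b|$ in all cases. The squared Hellinger distance between the laws $\mathcal L_\theta P_0$ and $\mathcal L'_\theta P_0$ is thus $O(D^2/M^2)$. Replacing $\mathcal L_\theta$ by $\mathcal L_\theta'$ in all $M$ cubes costs $O(D/\sqrt M)=o(1)$ in total variation, uniformly in $\theta$. We make this replacement.

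By (\ref{info}), the matrix $J_0=(1-\ell)I-J$ is positive semidefinite. Give the statistician a further independent observation $S_0\sim\mathcal N(J_0\theta,J_0)$. Put $Z=S_0+S_1+\dots+S_M$, where $S_1,\dots,S_M$ are the values of $S$ in the cubes. The full likelihood ratio is
$$\exp\bigl(\theta\cdot Z-M\mathcal K(\theta)-\tfrac12\theta^\top J_0\theta\bigr).$$
Choose on $\{-1,1\}^D$ the prior proportional to $\exp(M\mathcal K(\theta)+\frac12\theta^\top J_0\theta)$. The posterior is proportional to $e^{\theta\cdot Z}$. Given the data, the $\theta_j$ are therefore independent, and $\sign Z_j$ is a most probable value of $\theta_j$. So, under this prior, the number of errors of any estimator is stochastically at least that of $\sign Z$.

\medskip\noindent{\it Step 6: conclusion.}
By (\ref{mgf}) and the Cauchy--Schwarz inequality, under any tilted law $e^{v\cdot S-\mathcal K(v)}P_0$ with $|v|\le\sqrt M/2$, every unit projection of $S$ has third absolute moment at most $CM^{-3/2}$. The third derivative of $\mathcal K$, as a trilinear form, obeys the same bound on that ball. We have $\nabla\mathcal K(0)=0$, $M\nabla^2\mathcal K(0)=J$ and $|\theta|=\sqrt D$. Taylor's formula gives, under every $\theta$,
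$$
|\E Z-(1-\ell)\theta|\le CD/\sqrt M,\qquad\|\Cov Z-(1-\ell)I\|\le C\sqrt{D/M}.
$$
After $S_0$ is split into sufficiently many independent Gaussian pieces, the third moments in each coordinate add up to $O(M^{-1/2})$. Since $D^2=o(M)$, Lemma \ref{count} applies with $\lambda=1-\ell$.

We have $D\Phi(-\sqrt{1-\ell})\ge t_*+cD\ell$. Under the prior, every estimator based on the regression sample therefore makes at most $t_*$ errors with probability at most $C/(D\ell^2)+o(1)$. Apply this to the oracle's rule of Step 2, computed on pseudo-errors. The two success probabilities differ by at least $1-C/(D\ell^2)-o(1)$, and this bounds the deficiency from below. \eop

\subsection*{Proof of Lemma \ref{var}}

We trade noise variance against a random regression function, using moment matching as in Shen et al. (2020). Put $\kappa_2=8\alpha/(4\alpha+d)$, and fix an integer $r$ with $(r+1)\kappa_2>2$. Let the $\xi_j$ be bounded i.i.d. variables with the same first $r$ moments as $\mathcal N(0,1)$, as given by Gauss quadrature. Let $\phi$ be smooth and compactly supported, with $\sum_{j\in\mathbb Z^d}\phi^2(\cdot-j)=1$. Then $z(x)=\sum_j\xi_j\phi(x/h-j)$ is bounded and has those same $r$ moments at every $x$.

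Let $P_a$ be the law of the data when $m=az$ and $f$ is the $\mathcal N(0,1-a^2)$ density, averaged over $z$. Let $z'$ be an independent copy of $z$. With the Hermite polynomials $H_j$, Mehler's formula gives
$$
1+\chi^2(P_a,P_0)=\E(1+F)^n\le\E e^{nF},\qquad F=\int_{[0,1]^d}\sum_{j\ge1}\frac{a^{2j}}{j!}H_j(z(x))H_j(z'(x))\,dx .
$$
For small $a$ the integrand is uniformly $O(a^2)$, and moment matching gives $\E F=O(a^{2r+2})$. The variable $F$ depends on $O(h^{-d})$ independent coefficients, and changing one of them changes $F$ by $O(a^2h^d)$. The bounded differences bound for the Laplace transform yields
$$1+\chi^2(P_a,P_0)\le\exp\bigl(Cna^{2r+2}+Cn^2a^4h^d\bigr).$$

Fix a large integer $R$. Take $h^d=R^{-6}n^{\kappa_2-2}$ and $a_l^2=lRn^{-\kappa_2/2}$ for $l=1,\dots,R$. Then $a_lh^{-\alpha}$ is bounded by a function of $R$ alone, so these parameters belong to $\mathcal P_L$ for $L\ge L(R)$. Also $\TV(P_{a_l},P_0)\le C/R+o(1)$. If $l$ is uniform, no rule based on the regression sample finds it with probability greater than $C/R+o(1)$. By Chebyshev's inequality, the empirical variance of $\frac12n^{\kappa_2}$ centered errors finds it with probability at least $1-C/R^2$. Letting $R\to\infty$ proves the lemma. \eop

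\subsection*{Proof of Lemma \ref{phase}}

We hide the phase of an oscillation of $f$. Oscillating alternatives are classical in deconvolution (Fan, 1991). Here nearby observations share their shift, so they can reveal that an oscillation is present, and we show that they do not reveal its phase. The complex translation used below is inspired by McBryan and Spencer (1977).

Choose $t$ with $\rho/2<t<\kappa'/(2\beta)$, and put $T=n^t$ and $a=T^{-\beta}$. For $s\in\R/2\pi\mathbb Z$, let
$$f_s(y)=\varphi(y)-aT^{-2}\frac{d^2}{dy^2}\bigl\{e^{-y^2}\cos(Ty+s)\bigr\}.$$
The function $f_s/\varphi-1$ is $O(a)$, its derivative is $O(aT)=o(1)$, and its H\"older norm of order $\beta$ is bounded. So $f_s$ is a centered density satisfying $(A_3)$--$(A_4)$ for large $L$. We have $\E e^{-\ii T\eps}=\frac{\sqrt\pi}2ae^{\ii s}+o(a)$ and $n^{\kappa'}a^2\to\infty$. With Lemma \ref{uncenter}, this shows that $s$ can be estimated consistently, uniformly in $s$, from $n^{\kappa'}$ centered errors. It is therefore enough to find a prior on $m$ under which the laws $P_s$ of the data satisfy
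\begin{equation}\label{goal}
\sup_s\TV(P_s,P_0)\to0 .
\end{equation}

\medskip\noindent{\it The prior.}
Partition $[0,1]^d$ into $M\asymp n^{1-\rho}$ cubes of side $h$, and put $\bar n=n/M$. Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)=1$. Put $m(x)=\sum_j\xi_j\phi(x/h-j)$, where the $\xi_j$, indexed by the vertices of the cubes, are i.i.d. $\mathcal N(0,\tau^2)$ and $\tau=n^{-\rho/2}/\ln n$. With probability $1-o(1)$ the H\"older norm of $m$ is at most $1$, so conditioning the prior on $(A_2)$ changes the laws $P_s$ by $o(1)$. We also condition on the design. With probability $1-o(1)$ it has at most $2\bar n$ points in each cube.

\medskip\noindent{\it Most cubes carry no oscillation.}
Put $p=(\bar na^2)^{1/4}$, which is of the order of a negative power of $n$. Write the density of the errors in a cube $Q$ as
$$f_s^{\otimes}=(1-p)\varphi^{\otimes}+p\,G_{s,Q}.$$
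The function $G_{s,Q}$ has integral $1$ and is at least $-p^{-1}\varphi^\otimes$. It is negative only where $\ln(f_s^\otimes/\varphi^\otimes)<-p$. Under $\varphi^\otimes$ this logarithm is a sum of at most $2\bar n$ independent terms, each of size $O(a)$ and with mean $O(a^2)$. By Hoeffding's inequality that event has probability at most $e^{-c/p^2}$. Hence $\|G_{s,Q}\|_1\le1+1/n$.

It follows that $P_s=\E P_{s,\mathcal S}$. Here $\mathcal S$ contains each cube independently with probability $p$, and $P_{s,\mathcal S}$ is the signed law obtained by using $G_{s,Q}$ in the cubes of $\mathcal S$ and $\varphi^\otimes$ in the others. Its $L^1$ norm is at most $e$. Call two cubes adjacent if they share a vertex. For a large fixed $R$, the probability that $\mathcal S$ has a connected component of $R$ or more cubes is at most $C_RMp^R=o(1)$. Fix $\mathcal S$ with no such component. We change the phase from $s$ to $0$ in one component at a time.

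\medskip\noindent{\it One component.}
Let $\mathcal V$ be the set of vertices of the component. Let $u$ be the average of the $\xi_j$ over $\mathcal V$, and put $\Psi=\sum_{j\in\mathcal V}\phi(\cdot/h-j)$. Then $\Psi=1$ on the component and $\Psi=0$ on the other cubes of $\mathcal S$. The variable $u$ is independent of $m-u\Psi$, and its density $\pi$ is that of $\mathcal N(0,\tau^2/|\mathcal V|)$.

Condition on $m-u\Psi$ and subtract it from the responses. The observations with $\Psi(X_i)=0$ contribute a factor of $L^1$ norm at most $e$, which is not affected by the present change of phase. The remaining factor is a linear combination of functions
$$
q_s(y)=\int\pi(u)\prod_{i\in I}f_s(y_i-u)\prod_{i\in I'}\varphi\bigl(y_i-u\Psi(X_i)\bigr)\,du,\qquad|I|+|I'|\le C\bar n .
$$
The coefficients do not depend on $s$, and their absolute values add up to at most $(2/p)^R$.

The function $q_s=\sum_lq^{(l)}e^{\ii ls}$ is a trigonometric polynomial in $s$. Let $\sigma=\pm\tau$. Replace $s$ by $s+\ii T\sigma$, and move the contour of integration from $u$ to $u+\ii\sigma$. This is allowed because the integrand is entire with Gaussian decay in horizontal strips. The two shifts cancel in the argument of the cosine. Thus, for real $s$ and $y$,
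$$
f_{s+\ii T\sigma}(y-\ii\sigma)=\varphi(y)(1+\zeta(y)),\qquad\int\varphi\zeta=0,\qquad\int\varphi|\zeta|^2\le C(\tau^2+a^2)\le C/\bar n .
$$
By the Cauchy--Schwarz inequality, this function of $y$ has $L^1$ norm at most $(1+C/\bar n)^{1/2}$. Each shifted factor $\varphi$ has $L^1$ norm at most $e^{\tau^2/2}$, and $\int|\pi(u+\ii\sigma)|du=e^{|\mathcal V|/2}\le C$. Hence $\|q_{s\pm\ii T\tau}\|_1\le C$ for all real $s$.

Taking Fourier coefficients in $s$ gives $\|q^{(l)}\|_1\le Ce^{-|l|T\tau}$, and so $\|q_s-q_0\|_1\le Ce^{-T\tau}$. Summing over the components,
$$\|P_{s,\mathcal S}-P_{0,\mathcal S}\|_1\le CM(2/p)^Re^{-T\tau}.$$
This tends to zero, because $T\tau=n^{t-\rho/2}/\ln n$. This proves (\ref{goal}) and the lemma. \eop

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} 28.

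Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. {\it Proc. ICML}.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. {\it Ann. Statist.} 52. arXiv:2201.04315.

Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. {\it Theory Probab. Appl.} 49.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. {\it Ann. Statist.} 24.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. {\it J. Roy. Statist. Soc. B} 37.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. {\it Ann. Statist.} 37.

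Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. {\it Ann. Statist.} 35.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} 19.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. {\it Math. Methods Statist.} 11.

Gross, L. (1975). Logarithmic Sobolev inequalities. {\it Amer. J. Math.} 97.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\it Ann. Statist.} 24.

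Khmaladze, E. V. and Koul, H. L. (2009). Goodness-of-fit problem for errors in nonparametric regression: distribution free approach. {\it Ann. Statist.} 37.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. {\it Ann. Math. Statist.} 35.

McBryan, O. A. and Spencer, T. (1977). On the decay of correlations in $SO(n)$-symmetric ferromagnets. {\it Comm. Math. Phys.} 53.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. {\it Statist. Probab. Lett.} 79.

Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. {\it J. Multivariate Anal.} 101.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. {\it Ann. Statist.} 36.

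Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2.

Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} 48.

Theil, H. (1965). The analysis of disturbances in regression analysis. {\it J. Amer. Statist. Assoc.} 60.

\endgroup
\end{document}
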